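# FOCUSED ESTIMATION OF RUN PROBABILITIES FOR GAUSSIAN TIME SERIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** The probability that a time series stays in a given interval for $k$ consecutive steps is a natural focus for model selection. We determine how well it can be estimated from $n$ observations when $k$ grows. The series is stationary Gaussian with mean zero, and its spectral density is continuous and lies between two fixed positive bounds. Unless the interval is symmetric about zero, estimation with vanishing relative error, uniformly over this class, is possible if and only if $k^3/n\to0$. For a symmetric interval the condition is $k^2/n\to0$. In the first case, when $k\to\infty$ and $k=o(n/\log n)$, we find the exact local minimax risk for the log-probability, and attain it by plugging in sample covariances. Under a smoothness condition we also find the minimax rate in this case for all $k\ge2$, the persistence exponent included. Within smooth parametric families, the focused information criterion applies however fast $k$ grows. For autoregressions, its conditional and unconditional versions then agree to first order.

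*Key words and phrases.* Focused information criterion, long-run variance, minimax risk, persistence exponent, runs, stationary time series.

## 1. INTRODUCTION AND SUMMARY

The focused information criterion (FIC) of Claeskens & Hjort (2003) ranks models by how precisely they estimate one chosen quantity. Hermansen & Hjort (2015) carried it over to Gaussian time series. Several of their examples are runs, in which the next two or three values all fall on one side of a threshold. They also introduce foci that are conditional on the recent history, leading to the conditional criterion cFIC, and foci that change with the sample size. The latter require uniform convergence of gradients, which they note can be difficult to check.

Their runs are short and of fixed length. Often it is a long run that matters, as with droughts (Yevjevich, 1967), and such a run may never have been observed. Let $Y_t$ be a zero-mean stationary Gaussian series with spectral density $f$. Let $\mathcal I$ be a fixed nonempty open interval other than the whole line, and put

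$$P_k(f)=\Pr\nolimits_f\{Y_{n+1}\in\mathcal I,\dots,Y_{n+k}\in\mathcal I\},\qquad \mu_k(f)=k^{-1}\log P_k(f). \tag{1.1}$$

We ask how long a run can be assessed from $Y_1,\dots,Y_n$, and which features of the model decide the answer.

Call $\mathcal I$ *centred* if it has the form $(-a,a)$, and *off-centre* otherwise. Half-lines are thus off-centre. Assume that $f$ is continuous and lies between two fixed positive constants. We prove that $P_k$ can be estimated with uniformly vanishing relative error exactly in the following cases.

| Further assumption on the covariances | Off-centre | Centred |
|---|---|---|
| none | $k=o(n^{1/3})$ | $k=o(n^{1/2})$ |
| $\sum_j\lvert j\rvert^\alpha\lvert C(j)\rvert\le R$, with $0<\alpha\le1$ | $k=o(n^{1/3})$ | $k=o(n^{1/2})$ |
| the same, with $\alpha>1$ | $k=o(n^{\alpha/(2\alpha+1)})$ | $k=o(n^{1/2})$ |

The cubic law has an exact constant. For off-centre $\mathcal I$, with $k\to\infty$ and $k=o(n/\log n)$, the local minimax mean squared error for $\log P_k$ is asymptotically

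$$\frac{4A^2}{3}\,\frac{k^3}{n},\qquad A=\frac{M^2}{4\pi f(0)}, \tag{1.2}$$

where $M$ is the limiting average level of the series conditioned on the run. For runs above the mean we have $A\le\frac12$, whatever the spectral density.

The reason for the two laws is that an off-centre run shifts the level of the series for $k$ steps. The cost of this shift is governed by the spectrum within about $1/k$ of frequency zero, a band containing only about $n/k$ Fourier frequencies. A centred run involves no shift.

The closest earlier work is in probability theory. The limit of $-\mu_k$ is called the persistence exponent, and its study goes back to Slepian (1962). Feldheim, Feldheim & Mukherjee (2021) prove existence and continuity of the exponent for half-lines and centred intervals, under much weaker spectral conditions than ours. The special role of frequency zero is central to their work. Perturbation series appear in Majumdar & Sire (1996) and Ehrhardt & Bray (2002), and are made rigorous for first-order autoregressions and moving averages by Aurzada & Kettner (2019) and Aurzada et al. (2024). These papers take $f$ as known.

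On the statistical side, Hasminskii & Ibragimov (1986) give root-$n$ theory for smooth functionals of $f$, and Parzen (1957) and Samarov (1977) give rates for estimating $f$ at a point. A long off-centre run turns out to fall under the second kind of problem. We know of no earlier minimax results for run probabilities of growing length or for persistence exponents.

Section 2 gives an explicit illustration. Section 3 derives the tool we need, an expansion of $\log P_k$ with a remainder that is controlled uniformly in $k$. Section 4 applies it to the FIC and the cFIC. The main results are in Section 5, and Section 6 has concluding remarks. Standard inequalities are collected in the Appendix.

## 2. RUNS ABOVE A LEVEL, CLOSE TO WHITE NOISE

Take $\mathcal I=(a,\infty)$. Let the narrow model be white noise with variance $\sigma^2$, and the wide model an autoregression with coefficients $\rho_1,\dots,\rho_q$. Write $\psi=\phi/(1-\Phi)$ for the standard normal hazard function. Lemma 3.1 below shows that, at the narrow model,

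$$\partial\mu_k/\partial\rho_j=\psi(a/\sigma)^2\,v_j,\qquad v_j=(1-j/k)_+ .$$

With $D_j=\sqrt n\,\hat\rho_j$, the FIC therefore selects the set $S$ of lags that minimises

$$\Big(\sum_{j\notin S}v_jD_j\Big)^2+2\sum_{j\in S}v_j^2 .$$

For $k=2$ only the first lag counts. As $k$ grows, all lags receive equal weight, as they would if the focus were $\log f(0)$.

For $a=0$, the first-order standard deviation of the fitted $\log P_k$ in the wide model is

$$\frac2\pi\Big\{\frac1n\sum_{j\le q}(k-j)_+^2\Big\}^{1/2}.$$

With $n=1000$ and $k=20$, this is $0.38$ for $q=1$ and $1.00$ for $q\ge19$. For $q\ge k$ and large $k$ its square is close to $4k^3/(3\pi^2n)$, which is (1.2) with $A=1/\pi$. Section 5 shows that no estimator can improve on this, in the local minimax sense, without further assumptions.

## 3. RUN PROBABILITIES AS FOCUS FUNCTIONS

**3.1. Notation and a perturbation bound.** Fix $0<c_0<c_1$. Let $\mathcal F$ be the class of even continuous functions on $[-\pi,\pi]$ with values in $[c_0,c_1]$. Integrals without limits are over $[-\pi,\pi]$. The matrix $\Sigma_k(g)$ has entries $\int e^{i\omega(s-t)}g(\omega)\,d\omega$, and $C(j)=\int e^{ij\omega}f(\omega)\,d\omega$.

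We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. For a vector $v$, put $\tilde v(\omega)=\sum_tv_te^{it\omega}$. The vector of ones is $\mathbf 1$.

Let $\mathcal S$ be the set of symmetric matrices with eigenvalues in $[\lambda,\Lambda]$. Any fixed positive bounds will do, and unless otherwise stated we take $\lambda=\pi c_0$ and $\Lambda=4\pi c_1$. The letter $K$ denotes constants that do not depend on $k$ or $n$. In this section they depend only on $\mathcal I$, $\lambda$ and $\Lambda$.

For $\xi\in\mathbb R^k$ and $\Sigma\in\mathcal S$, let $L(\xi,\Sigma)$ be the log-probability of $\mathcal I^k$ under $\mathrm N(\xi,\Sigma)$. Let $\Pi$ be this normal law conditioned on $\mathcal I^k$, with mean $m$ and covariance matrix $V$. Define

$$b=\Sigma^{-1}(m-\xi),\qquad W=\Sigma^{-1}-\Sigma^{-1}V\Sigma^{-1}.$$

Differentiation under the integral shows that $b$ and $-W$ are the gradient and Hessian of $L$ in $\xi$. The linear term in the next lemma is classical (Plackett, 1954). What we need is the form of the remainder.

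**Lemma 3.1.** *(i) We have $0\le W\le\Sigma^{-1}$. If $\xi=0$, then $|L|+|b|^2\le Kk$.*

*(ii) Let $\xi'=\xi+v$ and $\Sigma'=\Sigma+\Delta\in\mathcal S$, and mark the corresponding quantities with a prime. With $d^2=\|\Delta\|_F^2+|\Delta b|^2+|v|^2$,*

$$\big|L'-L-b^{\rm t}v-\tfrac12b^{\rm t}\Delta b+\tfrac12\operatorname{tr}(W\Delta)\big|\le Kd^2, \tag{3.1}$$

$$|m'-m|+|b'-b|+\|W'-W\|_F\le Kd. \tag{3.2}$$

*Proof.* (i) The first claim follows from $0\le V\le\Sigma$; see Lemma 7.1. Let $\xi=0$, and fix a bounded subinterval $\mathcal I_0$ of $\mathcal I$. The normal density is at least $e^{-Kk}$ on $\mathcal I_0^k$, so $|L|\le Kk$. By Jensen's inequality,

$$\exp(b^{\rm t}\Sigma b)=\exp(\mathrm E_\Pi\, b^{\rm t}Y)\le \mathrm E_\Pi\exp(b^{\rm t}Y)\le e^{-L}\exp(\tfrac12b^{\rm t}\Sigma b).$$

Hence $b^{\rm t}\Sigma b\le-2L\le Kk$.

(ii) Put $X=Y-\xi$, which has mean $\Sigma b$ under $\Pi$, and

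$$\Gamma=\Sigma'^{-1}-\Sigma^{-1}=-\Sigma'^{-1}\Delta\Sigma^{-1}=-\Sigma^{-1}\Delta\Sigma^{-1}+\Sigma^{-1}\Delta\Sigma'^{-1}\Delta\Sigma^{-1}.$$

On $\mathcal I^k$,

$$\log\frac{d\Pi}{d\Pi'}=L'-L+\tfrac12\log\det(\Sigma'\Sigma^{-1})+\tfrac12X^{\rm t}\Gamma X-v^{\rm t}\Sigma'^{-1}X+\tfrac12v^{\rm t}\Sigma'^{-1}v. \tag{3.3}$$

The gradient of this function is $\Gamma X-\Sigma'^{-1}v$. The logarithmic Sobolev inequality of Lemma 7.1 gives

$$0\le\mathrm{KL}(\Pi,\Pi')\le\tfrac\Lambda2\big\{\operatorname{tr}(\Gamma V\Gamma)+|\Sigma'^{-1}(\Delta b+v)|^2\big\}\le Kd^2 .$$

So the $\Pi$-expectation of (3.3) is $O(d^2)$. Its terms satisfy, with errors at most $Kd^2$,

$$\log\det(\Sigma'\Sigma^{-1})\doteq\operatorname{tr}(\Sigma^{-1}\Delta),\qquad \mathrm E_\Pi X^{\rm t}\Gamma X\doteq-\operatorname{tr}(\Sigma^{-1}V\Sigma^{-1}\Delta)-b^{\rm t}\Delta b,\qquad \mathrm E_\Pi v^{\rm t}\Sigma'^{-1}X\doteq v^{\rm t}b.$$

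This proves (3.1).

The transport inequality of Lemma 7.1 provides $Y\sim\Pi$ and $Y'\sim\Pi'$ with $\mathrm E|Y-Y'|^2\le Kd^2$. Thus $|m'-m|\le Kd$, and the bound for $b$ follows from $b'-b=\Sigma'^{-1}(m'-m-v-\Delta b)$. Next,

$$V-V'=\operatorname{Cov}(Y-Y',Y)+\operatorname{Cov}(Y',Y-Y').$$

Since $V,V'\le\Lambda I$, each term has squared Frobenius norm at most $\Lambda\,\mathrm E|Y-Y'|^2$. Together with $\|\Gamma\|_F\le Kd$, this gives the bound for $W$. $\square$

**3.2. Long runs.** For $f\in\mathcal F$, let $b_k$ and $W_k$ correspond to $\xi=0$ and $\Sigma=\Sigma_k(f)$. Put

$$w_k(\omega)=\frac1{2k}\sum_{s,t}(W_k)_{st}e^{i\omega(s-t)},\qquad \kappa=2\pi f(0).$$

By (3.1), the derivative of $\mu_k$ at $f$ in the direction $g$ is

$$\dot\mu_k[g]=\frac1{2k}\big[b_k^{\rm t}\Sigma_k(g)b_k-\operatorname{tr}\{W_k\Sigma_k(g)\}\big]=\int g\,\Big(\frac{|\tilde b_k|^2}{2k}-w_k\Big)\,d\omega. \tag{3.4}$$

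Lemma 3.1(i) shows that $|\dot\mu_k[g]|\le K\sup|g|$.

**Proposition 3.2.** *For each $f\in\mathcal F$ there are numbers $\mu(f)$ and $\beta$, and a function $r$ with $0\le r\le1$, such that*

$$\mu_k(f)\to\mu(f),\qquad |b_k-\beta\mathbf 1|^2=o(k),\qquad 4\pi fw_k\to r\ \text{ in }L^2 .$$

*With $A=\kappa\beta^2/2$, it follows for every even continuous $g$ that*

$$\dot\mu_k[g]\to A\,\frac{g(0)}{f(0)}-\frac1{4\pi}\int r\,\frac gf\,d\omega. \tag{3.5}$$

*Proof.* Let $\Sigma_\ell^\circ$ be the average of $\Sigma_\ell(f)$ over the $\ell$ simultaneous cyclic shifts of rows and columns; this is the circulant approximation of Chan (1988). It belongs to $\mathcal S$, and its entry at lag $j$ is $(1-j/\ell)C(j)+(j/\ell)C(\ell-j)$. By cyclic symmetry, its vector $b$ equals $\beta_\ell\mathbf 1$, with $|\beta_\ell|\le K$. Also $\Sigma_\ell^\circ\mathbf 1=\kappa_\ell\mathbf 1$, where $\kappa_\ell=\mathbf 1^{\rm t}\Sigma_\ell(f)\mathbf 1/\ell\to\kappa$ by Lemma 7.2.

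For $k\ge\ell$, form a block diagonal $k\times k$ matrix $\Sigma^\flat$ from $\lfloor k/\ell\rfloor$ copies of $\Sigma_\ell^\circ$ and one leftover block $\lambda I$. The blocks remain independent under the conditioning. Let $b^\flat$ be the vector $b$ of $\Sigma^\flat$, and $\Delta=\Sigma_k(f)-\Sigma^\flat$. Summing over entries inside and outside the blocks gives

$$\limsup_{k\to\infty}k^{-1}\|\Delta\|_F^2\le K\sum_{j\ge1}\min(1,j/\ell)\,C(j)^2 .$$

The vector $b^\flat$ differs from $\beta_\ell\mathbf 1$ in fewer than $\ell$ coordinates, and $|\Sigma_k(f)\mathbf 1-\kappa\mathbf 1|^2=o(k)$ by Lemma 7.2. Hence $k^{-1}|\Delta b^\flat|^2\to\beta_\ell^2(\kappa-\kappa_\ell)^2$. It follows that $\limsup_kd^2/k\le\varepsilon_\ell^2$, where $\varepsilon_\ell\to0$.

Apply Lemma 3.1 with base point $\Sigma^\flat$. The linear term in (3.1) is at most $K\sqrt k\,d$ in absolute value. The linear map from $W$ to $w$ satisfies $\int w^2\le\pi\|W\|_F^2/(2k)$. Writing $w_\ell^\circ$ for the function $w$ of $\Sigma^\circ_\ell$, we obtain

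$$\limsup_{k\to\infty}\Big\{\big|\mu_k(f)-\ell^{-1}L(0,\Sigma_\ell^\circ)\big|+k^{-1/2}|b_k-\beta_\ell\mathbf 1|+\|w_k-w_\ell^\circ\|_{L^2}\Big\}\le K(\varepsilon_\ell+\varepsilon_\ell^2).$$

So $\mu_k(f)$, $\beta_\ell$ and $w_k$ are Cauchy sequences, and the three limits follow.

Let $e$ be the vector with entries $e^{it\omega}$. By Lemmas 3.1(i) and 7.2,

$$0\le w_k(\omega)\le(2k)^{-1}e^*\Sigma_k(f)^{-1}e\to\{4\pi f(\omega)\}^{-1},$$

which gives $0\le r\le1$. Finally $b_k^{\rm t}\Sigma_k(g)b_k/k\to2\pi\beta^2g(0)$, and (3.5) follows. $\square$

The derivative thus has an atom of size $A$ at frequency zero. The conditioned series has average level tending to $M=\kappa\beta$, which gives the expression for $A$ in (1.2).

**Lemma 3.3.** *We have $A>0$ if $\mathcal I$ is off-centre, and $b_k=0$ for all $k$ if $\mathcal I$ is centred. If $\mathcal I$ is bounded, then $W\ge cI$ for some $c>0$ not depending on $k$, $\xi$ or $\Sigma\in\mathcal S$.*

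*Proof.* For centred $\mathcal I$, symmetry gives $b_k=0$.

Let $\mathcal I$ be bounded. Put $\epsilon=\lambda/2$ and $u(y)=\Pr\{y+\sqrt\epsilon Z\in\mathcal I\}$, with $Z$ standard normal. Then $-\epsilon(\log u)''(y)$ is one minus the variance of $Z$ given this event. That variance is continuous in $y$, is less than one, and tends to zero as $|y|\to\infty$. Hence $-(\log u)''\ge c'>0$.

Now $e^{L(\xi,\Sigma)}$ is the integral of $\prod_tu(y_t)$ against the $\mathrm N(\xi,\Sigma-\epsilon I)$ density. With $c=(\Lambda+1/c')^{-1}$ we have $c'|y|^2+|y-\xi|^2/\Lambda\ge c|\xi|^2$. So the integrand, multiplied by $\exp(c|\xi|^2/2)$, is log-concave in $(y,\xi)$. By Prékopa's theorem, $L+c|\xi|^2/2$ is concave in $\xi$, which means that $W\ge cI$.

If $z$ is the midpoint of $\mathcal I$, then $b=0$ at $\xi=z\mathbf 1$. Integrating the Hessian along the segment from $0$ to $z\mathbf 1$ gives $|\mathbf 1^{\rm t}b_k|\ge c|z|k$. Thus $|\beta|\ge c|z|$.

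It remains to treat half-lines, and by symmetry we may take $\mathcal I=(a,\infty)$. Under $\mathrm N(0,\Sigma)$, the law of $Y_t$ given the other coordinates is $\mathrm N(Z_t,s_t^2)$. Here $s_t^2\in[\lambda,\Lambda]$ and $(\Sigma^{-1}Y)_t=(Y_t-Z_t)/s_t^2$. Under $\Pi$ this conditional law is truncated at $a$, so

$$b_t=s_t^{-1}\,\mathrm E_\Pi\,\psi\{(a-Z_t)/s_t\}.$$

Moreover $\sum_t\mathrm E_\Pi Z_t^2\le K\,\mathrm E_\Pi|Y|^2\le Kk$. By Markov's inequality there is a constant $K'$ such that the average over $t$ of $\Pi\{Z_t\le K'\}$ is at least $\frac12$. As $\psi$ is positive and increasing, $\mathbf 1^{\rm t}b_k/k$ is bounded away from zero. $\square$

**Remark 3.4.** For $\mathcal I=(0,\infty)$ the run probability is scale invariant, so $\dot\mu_k[f]=0$. Then (3.5) gives $A=(4\pi)^{-1}\int r\,d\omega\le\frac12$.

## 4. THE FIC AND THE CONDITIONAL FIC FOR LONG RUNS

We use the local framework of Hermansen & Hjort (2015, Section 3). The wide model is $f_\eta$, with $\eta=(\theta,\gamma)$, and the true parameter is $\eta_n=(\theta_0,\gamma_0+\delta/\sqrt n)$. The submodel estimators satisfy

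$$\sqrt n(\hat\eta_S-\eta_n)\to_dZ_S \tag{4.1}$$

for normal vectors $Z_S$. The FIC estimates $\mathrm E(\nabla\mu^{\rm t}Z_S)^2$, and involves the focus only through its gradient at $\eta_0=(\theta_0,\gamma_0)$.

Assume that $f_0=f_{\eta_0}$ is positive, and that $\eta\mapsto f_\eta$ is continuously differentiable near $\eta_0$ as a map into the even continuous functions with the supremum norm. With $\Psi=\log f$, and with $A$ and $r$ computed at $f_0$, define

$$\nabla\mu=A\,\nabla\Psi_0(0)-\frac1{4\pi}\int r\,\nabla\Psi_0\,d\omega. \tag{4.2}$$

When the wide model is a causal autoregression of order $q$, parametrised by its coefficients and innovation scale, we also consider the data-dependent focus

$$\mu_k(\eta,\mathcal H)=k^{-1}\log\Pr\nolimits_\eta\{Y_{n+1},\dots,Y_{n+k}\in\mathcal I\mid\mathcal H\},$$

where $\mathcal H$ is the vector of the last $q$ observations.

**Theorem 4.1.** *Let $k=k_n\to\infty$ at any rate, and let $\varepsilon_n\to0$. Then $\nabla\mu_k(f_\eta)\to\nabla\mu$ uniformly over $|\eta-\eta_0|\le\varepsilon_n$. In the autoregressive case, also $\nabla\mu_k(\eta,\mathcal H)\to\nabla\mu$, uniformly over these $\eta$ and over $|\mathcal H|^2\le\varepsilon_nk$. Under (4.1), the plug-in estimators of either focus satisfy*

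$$\sqrt n(\hat\mu_S-\mu_{\rm true})\to_d\nabla\mu^{\rm t}Z_S .$$

*Proof.* Each focus has the form $k^{-1}L(\xi_\eta,\Sigma_\eta)$. By (3.1), its partial derivatives are

$$k^{-1}\big\{b^{\rm t}\partial\xi_\eta+\tfrac12b^{\rm t}(\partial\Sigma_\eta)b-\tfrac12\operatorname{tr}(W\partial\Sigma_\eta)\big\}, \tag{4.3}$$

with $b$ and $W$ computed at $(\xi_\eta,\Sigma_\eta)$. We compare this point with $(0,\Sigma_k(f_0))$.

In the unconditional case, $\xi_\eta=0$ and $d^2\le Kk\varepsilon_n^2$. By (3.2), $b$ and $W$ are within $o(\sqrt k)$ of $b_k$ and $W_k$. Also $\|\partial\Sigma_\eta-\Sigma_k(\partial f_0)\|\to0$. So (4.3) equals $\dot\mu_k[\partial f_0]+o(1)$, and (3.5) applies.

In the conditional case, $\xi_\eta$ is the vector of forecasts. We have $\Sigma_\eta=\Sigma_k(f_\eta)-E_\eta$, where $E_\eta$ is the covariance matrix of $\xi_\eta$ under the stationary law. The eigenvalues of $\Sigma_\eta$ lie between fixed positive bounds, since its Cholesky factor is the triangular Toeplitz matrix of the causal moving average filter, which is bounded with bounded inverse.

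The companion form of the autoregression gives a number $\zeta<1$ such that, near $\eta_0$,

$$|(\xi_\eta)_t|+|(\partial\xi_\eta)_t|\le K\zeta^t|\mathcal H|,\qquad |(E_\eta)_{st}|+|(\partial E_\eta)_{st}|\le K\zeta^{s+t}.$$

Since $b_k=\beta\mathbf 1+o(\sqrt k)$, both $E_\eta b_k$ and $(\partial E_\eta)b_k$ have norm $o(\sqrt k)$. Thus $d^2=o(k)$ again, and the terms of (4.3) containing $\partial\xi_\eta$ or $\partial E_\eta$ are $o(1)$. The previous argument now applies.

The last claim follows from the mean value theorem, with $\varepsilon_n=n^{-1/4}+k^{-1/2}$, because $\mathcal H=O_p(1)$. $\square$

The FIC formula can therefore be used with the gradient (4.2), even when $k$ exceeds $n$. In the autoregressive case, the cFIC and FIC scores differ by $o_p(1)$. The device of leaving $\mathcal H$ out of the estimation sample (Hermansen & Hjort, 2015, Remark 6.3) is not needed for this limit result.

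The next result shows what the criterion responds to. Let $\nabla_S$ denote the gradient in the free parameters of submodel $S$. Assume that the information matrix $J=(4\pi)^{-1}\int\nabla\Psi_0\nabla\Psi_0^{\rm t}\,d\omega$ is nonsingular, with corresponding submatrix $J_S$. The limiting variance for a focus $\mu$ is then $\tau_S(\mu)^2=\nabla_S\mu^{\rm t}J_S^{-1}\nabla_S\mu$.

**Proposition 4.2.** *(i) For every submodel, $|\tau_S(\mu)-A\,\tau_S(\Psi(0))|\le1/\sqrt2$.*

*(ii) If $f_0$ is autoregressive of order $p$, and $S$ is the full autoregression of order $q\ge p$, then $\tau_S(\Psi(0))^2\ge4(q-p)+2$.*

*(iii) If $f_0$ is constant and the narrow model has a free scale parameter, the differences in limiting risk between submodels for $\mu$ are $A^2$ times those for $\Psi(0)$.*

*Proof.* Let $\mathcal T_S$ be the span of the components of $\nabla_S\Psi_0$ in $L^2(d\omega/4\pi)$.

(i) The $J_S^{-1}$-norm of the second term in (4.2) is the norm of the projection of $r$ on $\mathcal T_S$. This is at most $1/\sqrt2$.

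(ii) The variance is the maximum of $u(0)^2$ over unit vectors $u\in\mathcal T_S$. Let $\rho(z)$ be the autoregressive polynomial of $f_0$. Then $\mathcal T_S$ is spanned by the constants and by $\operatorname{Re}\{e^{ij\omega}/\rho(e^{i\omega})\}$ for $1\le j\le q$. It therefore contains the orthonormal functions $\sqrt2$ and $2\cos j\omega$, for $1\le j\le q-p$.

(iii) Here $r$ is constant, so it lies in the span of $\nabla_\theta\Psi_0$. The second term of (4.2) then equals $Jx$, for a vector $x$ whose $\gamma$-part is zero. Risk differences depend on the focus only through $J_{10}J_{00}^{-1}\nabla_\theta\mu-\nabla_\gamma\mu$, and are quadratic in it (Hermansen & Hjort, 2015, equation (3.11)). The vector $Jx$ contributes zero to this expression. $\square$

For a centred run, the limiting variance is thus at most $\frac12$ in every model. For an off-centre run it grows at least linearly with the autoregressive order, as it does for autoregressive estimates of the spectrum at a point (Berk, 1974).

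## 5. ESTIMATION WITHOUT A PARAMETRIC MODEL

**5.1. The plug-in estimator.** For $1\le h\le\min(k,n/2)$, define

$$\hat C(j)=\frac1{n-|j|}\sum_{t=1}^{n-|j|}Y_tY_{t+|j|},\qquad \hat f_h(\omega)=\frac1{2\pi}\sum_{|j|<h}\hat C(j)e^{ij\omega},\qquad\hat\Sigma=\Sigma_k(\hat f_h).$$

Let $\hat\mu_{k,h}=k^{-1}L(0,\hat\Sigma)$ if $\hat\Sigma\in\mathcal S$, and $\hat\mu_{k,h}=0$ otherwise. For $h=k$, this inserts the sample covariances directly into the run probability.

For symmetric coefficients $x_j$, the sum $\sum_{|j|<h}x_j\hat C(j)$ is a quadratic form in the data. Its matrix $N$ has entries $x_{s-t}/(n-|s-t|)$, so

$$\|N\|_F^2\le\frac2n\sum_jx_j^2,\qquad\|N\|\le\frac2n\sum_j|x_j|,\qquad \operatorname{Var}\sum_jx_j\hat C(j)\le\frac Kn\sum_jx_j^2 . \tag{5.1}$$

Define

$$a_j=\frac1{2k}\sum_{s-t=j}\{(b_k)_s(b_k)_t-(W_k)_{st}\},\qquad B=\sum_{h\le|j|<k}|C(j)| .$$

Note that $B=0$ when $h=k$.

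**Lemma 5.1.** *Fix a sequence $h_n=o(n/\log n)$. For all large $n$, uniformly over $k$, $h\le\min(k,h_n)$ and $f\in\mathcal F$ with $B\le\pi c_0/2$,*

$$\hat\mu_{k,h}-\mu_k(f)=\sum_{|j|<h}a_j\{\hat C(j)-C(j)\}+\mathrm{rem},\qquad \mathrm E\,\mathrm{rem}^2\le K(h^2/n^2+B^2). \tag{5.2}$$

*The mean squared error is at most $K(h/n+B^2)$. If $\mathcal I$ is centred, it is at most $K(1/n+h^2/n^2+B^2)$.*

*Proof.* We have $\hat\Sigma-\Sigma_k(f)=\Sigma_k(g)$, with $g=g_1-g_2$. Here $g_1=\hat f_h-\mathrm E\hat f_h$, and $g_2=(2\pi)^{-1}\sum_{h\le|j|<k}C(j)e^{ij\omega}$ satisfies $|g_2|\le B/(2\pi)$. The sum in (5.2) is $\dot\mu_k[g_1]$.

By (5.1) and Lemma 7.3, uniformly in $\omega$,

$$\mathrm E\,g_1(\omega)^4\le K(h/n)^2,\qquad\Pr\{|g_1(\omega)|>c_0/8\}\le2e^{-n/(Kh)} .$$

By Bernstein's inequality for trigonometric polynomials, $\sup|g_1|$ is at most twice its maximum over $7h$ equally spaced points. The event $\Omega=\{\sup|g|\le c_0/2\}$ therefore fails with probability $o(n^{-4})$.

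On $\Omega$ we have $\hat\Sigma\in\mathcal S$, and Lemmas 3.1 and 7.2 give

$$\big|\hat\mu_{k,h}-\mu_k(f)-\dot\mu_k[g]\big|\le K\int g^2\,(1+|\tilde b_k|^2/k)\,d\omega .$$

The weight in this integral is nonrandom and has bounded total mass. By Minkowski's inequality, the right side has root mean square at most $K(h/n+B^2)$. Also $|\dot\mu_k[g_2]|\le KB$.

Outside $\Omega$, we use that $\hat\mu_{k,h}$ and $\mu_k(f)$ are bounded and that $\dot\mu_k[g_1]$ has bounded fourth moment. This part contributes $o(n^{-2})$ to $\mathrm E\,\mathrm{rem}^2$, and (5.2) is proved.

The part of $a_j$ coming from $b_k$ is bounded by $|b_k|^2/(2k)\le K$, and vanishes when $\mathcal I$ is centred. The parts coming from $W_k$ have sum of squares at most $\|W_k\|_F^2/(4k)\le K$. The two risk bounds now follow from (5.1). $\square$

**5.2. The exact local minimax risk.** We shall use the scaled Fejér kernel

$$F_\ell(\omega)=\frac1{2\pi\ell}\sum_{|j|<\ell}(1-|j|/\ell)\,e^{ij\omega},\qquad 0\le F_\ell\le\frac1{2\pi}.$$

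**Theorem 5.2.** *Let $\mathcal I$ be off-centre, and let $f\in\mathcal F$ satisfy $c_0<f<c_1$. Suppose that $k\to\infty$ and $k=o(n/\log n)$. Let $\varepsilon_n\to0$ with $n\varepsilon_n^2/k\to\infty$, and put $\mathcal U_n=\{f'\in\mathcal F:\sup|f'-f|\le\varepsilon_n\}$. Then*

$$\lim_{n\to\infty}\ \inf_{\hat\mu}\ \sup_{f'\in\mathcal U_n}\ \frac nk\,\mathrm E_{f'}\{\hat\mu-\mu_k(f')\}^2=\frac{4A^2}3>0,$$

*where the infimum is over all estimators. The limit is attained by $\hat\mu_{k,k}$. Under $f$, the estimator $\hat P_k=\exp(k\hat\mu_{k,k})$ satisfies*

$$(n/k^3)^{1/2}\log\{\hat P_k/P_k(f)\}\to_d\mathrm N(0,4A^2/3).$$

*Proof.* All estimates below are uniform over $f'\in\mathcal U_n$. Write $b$ and $W$ for the quantities belonging to $\Sigma_k(f')$. By (3.2) and Proposition 3.2,

$$|b-\beta\mathbf 1|^2=o(k). \tag{5.3}$$

Let $T$ be the $n\times n$ matrix with entries $(1-|s-t|/k)_+$, and write $\Sigma=\Sigma_n(f')$. Applying Lemma 7.2(ii) to each column of $T$, and using $\|\Sigma-\Sigma_n(f)\|\le2\pi\varepsilon_n$, we get

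$$\operatorname{tr}T^2\sim2nk/3,\qquad\|(\Sigma-\kappa I)T\|_F^2=o(nk). \tag{5.4}$$

*Upper bound.* Take $h=k$ in Lemma 5.1, so that $\mathrm E\,\mathrm{rem}^2=o(k/n)$. By (5.3) and the Cauchy–Schwarz inequality, the $b$-part of $a_j$ is $\frac12\beta^2(1-|j|/k)+o(1)$, uniformly in $j$. The $W$-parts have bounded sum of squares. By (5.1), up to an error of mean square $o(k/n)$, the sum in (5.2) therefore equals

$$\frac{\beta^2}{2n}\,(Y^{\rm t}TY-\mathrm E\,Y^{\rm t}TY),\qquad Y=(Y_1,\dots,Y_n)^{\rm t}.$$

By (5.4), this has variance

$$\frac{\beta^4}{2n^2}\operatorname{tr}\{(\Sigma T)^2\}\sim\frac{\beta^4\kappa^2}3\,\frac kn=\frac{4A^2}3\,\frac kn .$$

It is a weighted sum of independent centred $\chi^2_1$ variables. The weights are $O(k/n)$, which is negligible relative to the standard deviation, so the sum is asymptotically normal.

*Lower bound.* For $|x|\le\varepsilon_n$ and large $n$, the function $f_x=f+xF_k$ belongs to $\mathcal U_n$. Let $T_k$ be the upper left $k\times k$ block of $T$, so that $\Sigma_k(F_k)=T_k/k$. We have

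$$\|T_k\|\le k,\qquad \mathbf 1^{\rm t}T_k\mathbf 1\sim2k^2/3,\qquad 0\le\operatorname{tr}(WT_k)\le Kk .$$

With (5.3), this gives

$$\frac d{dx}\mu_k(f_x)=\frac{b^{\rm t}T_kb-\operatorname{tr}(WT_k)}{2k^2}\to\frac{\beta^2}3,$$

uniformly in $x$.

Next, $\Sigma^{-1}T=\kappa^{-1}\{T-\Sigma^{-1}(\Sigma-\kappa I)T\}$. By (5.4), the Fisher information for $x$ is

$$\frac1{2k^2}\operatorname{tr}\{(\Sigma^{-1}T)^2\}\sim\frac n{3k\kappa^2}.$$

The prior density $\varepsilon_n^{-1}\cos^2\{\pi x/(2\varepsilon_n)\}$ on $[-\varepsilon_n,\varepsilon_n]$ has information $\pi^2/\varepsilon_n^2=o(n/k)$. By the van Trees inequality of Lemma 7.4, every estimator has Bayes risk at least

$$\{1+o(1)\}\,\Big(\frac{\beta^2}3\Big)^2\,\frac{3k\kappa^2}n=\{1+o(1)\}\,\frac{4A^2}3\,\frac kn .$$

Positivity of $A$ is Lemma 3.3. $\square$

**5.3. Minimax rates and the length of run that can be assessed.** For $\alpha>0$ and $R>0$, let

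$$\mathcal F_\alpha=\Big\{f\in\mathcal F:\sum_j|j|^\alpha|C(j)|\le R\Big\},$$

and put $\mathcal F_0=\mathcal F$. Write $\mu_\infty=\mu$. Constants may now also depend on $\alpha$ and $R$.

**Theorem 5.3.** *Let $\alpha>0$. For all large $n$, uniformly in $2\le k\le\infty$,*

$$\inf_{\hat\mu}\sup_{f\in\mathcal F_\alpha}\mathrm E_f\{\hat\mu-\mu_k(f)\}^2\asymp\frac{\min\{k,\,n^{1/(2\alpha+1)}\}}n$$

*when $\mathcal I$ is off-centre. When $\mathcal I$ is centred, the minimax risk is of exact order $1/n$, provided that $\alpha\ge1$ or $k\le\sqrt n$.*

*Proof.* First let $k$ be finite. On $\mathcal F_\alpha$ we have $B\le Rh^{-\alpha}$, and $B=0$ if $h=k$. The upper bounds follow from Lemma 5.1. Take $h=\min\{k,\lceil n^{1/(2\alpha+1)}\rceil\}$ in the off-centre case, and $h=\min\{k,\lceil\sqrt n\rceil\}$ in the centred case.

The argument for the lower bounds is also valid for $\alpha=0$. Let $f_0$ be the constant $(c_0+c_1)/2$. The conditioned coordinates are then independent and identically distributed. So $b_k=\beta\mathbf 1$, and $W_k=w_0I$ for a number $w_0$, with $\beta$ and $w_0$ not depending on $k$.

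In the off-centre case, put

$$\ell=\min\{k,\lceil n^{1/(2\alpha+1)}\rceil\},\qquad g=F_\ell-(2\pi\ell)^{-1},\qquad x=c\sqrt{\ell/n},\qquad f_1=f_0+xg,$$

where $c>0$ is a small constant. Then $f_1\in\mathcal F$, and its covariances satisfy $\sum_j|j|^\alpha|C(j)|\le x\ell^\alpha\le Kc$ when $\alpha>0$. So $f_1\in\mathcal F_\alpha$ for small $c$.

The matrix $\Sigma_k(g)$ has zero diagonal. Keeping only the terms with $j\le\ell/2$, we find

$$\dot\mu_k[g]=\frac{\beta^2}{k\ell}\sum_{j=1}^{\ell-1}(k-j)(1-j/\ell)\ge\frac{\beta^2}{12}.$$

By (3.1), the remainder in the expansion of $\mu_k(f_1)$ is at most $Kx^2$. For small $c$, therefore,

$$\mu_k(f_1)-\mu_k(f_0)\ge\frac{\beta^2c}{24}\sqrt{\ell/n}, \tag{5.5}$$

where $\beta\ne0$ by Lemma 3.3. The Kullback–Leibler divergence between the two laws of the sample is at most $K\|x\Sigma_n(g)\|_F^2\le Kx^2n/\ell=Kc^2$.

In the centred case, take $f_1=f_0+c/(2\pi\sqrt n)$. The derivative of $\mu_k$ in the direction $1/(2\pi)$ is $-w_0/2$, and $w_0>0$ by Lemma 3.3. For small $c$ this gives

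$$\mu_k(f_0)-\mu_k(f_1)\ge\frac{w_0c}{4\sqrt n}, \tag{5.6}$$

and the divergence is again at most $Kc^2$. In both cases, Lemma 7.4(ii) yields the lower bound.

Finally let $k\to\infty$. The separations (5.5) and (5.6) pass to the limit. For fixed data and $h$, the estimator $\hat\mu_{k,h}$ converges as well. Indeed, either $\hat\Sigma\notin\mathcal S$ for all large $k$, or $c_0/2\le\hat f_h\le2c_1$ and Proposition 3.2 applies to $\hat f_h$. Fatou's lemma carries the upper bounds over to the limiting estimator. $\square$

In particular, the persistence exponent of a half-line has minimax rate $n^{-\alpha/(2\alpha+1)}$ over $\mathcal F_\alpha$. The exponent of a centred interval has rate $n^{-1/2}$ when $\alpha\ge1$.

**Theorem 5.4.** *Let $\alpha\ge0$, and let $k=k_n\ge2$ be integers. There are estimators $\hat P_n$ such that*

$$\sup_{f\in\mathcal F_\alpha}\Pr\nolimits_f\big\{|\hat P_n/P_k(f)-1|>\epsilon\big\}\to0\quad\text{for every }\epsilon>0$$

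*if and only if*

$$k=o\big(\max\{n^{1/3},\,n^{\alpha/(2\alpha+1)}\}\big)\ \text{ for off-centre }\mathcal I,\qquad k=o(n^{1/2})\ \text{ for centred }\mathcal I .$$

*Proof.* Put $\rho_n^2=\min\{k,n^{1/(2\alpha+1)}\}/n$ in the off-centre case, and $\rho_n^2=1/n$ in the centred case. The stated conditions are equivalent to $k\rho_n\to0$.

Suppose that $k\rho_n\to0$. Then some estimator $\hat\mu$ has maximal mean squared error $O(\rho_n^2)$. This follows from Theorem 5.3 if $\alpha>0$, and from Lemma 5.1 with $h=k$ if $\alpha=0$. The estimator $\hat P_n=\exp(k\hat\mu)$ has the required property.

Otherwise, (5.5) or (5.6) shows that $|\log P_k(f_1)-\log P_k(f_0)|$ stays bounded away from zero along a subsequence. Lemma 7.4(ii) then excludes uniform consistency. $\square$

## 6. CONCLUDING REMARKS

*A. Confidence intervals.* In the setting of Theorem 5.2, let $\hat m$ and $\hat b$ be computed from $\hat\Sigma$. The proof of Lemma 5.1 gives $d^2=O_p(k^2/n)=o_p(k)$. By (3.2), $\hat A=\hat b^{\rm t}\hat m/(2k)$ is therefore consistent for $A$. Hence

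$$\log\hat P_k\pm1.96\,\hat A\,\{4k^3/(3n)\}^{1/2}$$

is an asymptotic 95% interval for $\log P_k(f)$. For runs above the mean, Remark 3.4 allows the conservative half-width $1.96\{k^3/(3n)\}^{1/2}$, which involves no unknown quantity.

*B. What a model buys.* By Theorem 4.1, a fixed parametric family gives vanishing relative error for $k=o(\sqrt n)$, in the local framework. Theorem 5.4 shows that, for off-centre runs, any such claim with $k$ of order $n^{1/3}$ or more must rest on assumptions beyond those of $\mathcal F$. The pair in (5.5) shows where these assumptions matter, namely in the spectrum near frequency zero.

*C. Limits of the results.* The mean is taken as known, and Gaussianity and the two spectral bounds are used throughout. Trends, local stationarity and long memory are not covered. Section 5 concerns the unconditional probability (1.1); conditioning on the history is treated only for the autoregressions of Section 4. For centred intervals with $\alpha<1$ and $k>\sqrt n$, we have not determined the minimax rate for $\mu_k$. Theorem 5.4 is not affected by this gap.

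## 7. APPENDIX

The first lemma collects results of Brascamp & Lieb (1976), Bobkov & Ledoux (2000) and Prékopa (1973).

**Lemma 7.1.** *Let $\Pi'$ be $\mathrm N(\xi',\Sigma')$ conditioned on a nonempty open convex set, with $\Sigma'\le\Lambda I$. Its covariance matrix is at most $\Sigma'$. For a law $\Pi$ with a smooth positive density relative to $\Pi'$,*

$$\inf\mathrm E|Y-Y'|^2\le2\Lambda\,\mathrm{KL}(\Pi,\Pi'),\qquad \mathrm{KL}(\Pi,\Pi')\le\tfrac\Lambda2\,\mathrm E_\Pi\big|\nabla\log(d\Pi/d\Pi')\big|^2,$$

*where the infimum is over couplings of $\Pi$ and $\Pi'$, and is attained. Moreover, marginals of log-concave functions are log-concave.*

**Lemma 7.2.** *Let $g$ be even and continuous.*

*(i) We have $\|\Sigma_k(g)\|\le2\pi\sup|g|$, $\ \|\Sigma_k(g)\|_F^2\le2\pi k\int g^2$, and $|\Sigma_k(g)v|^2\le2\pi\int g^2|\tilde v|^2$.*

*(ii) Let $v\in[0,1]^N$ be unimodal and supported on at most $2k$ consecutive coordinates. Then $|\Sigma_N(g)v-2\pi g(0)v|^2=o(k)$ as $k\to\infty$, uniformly in $N$ and $v$. Likewise $|\Sigma_k(g)e-2\pi g(\omega)e|^2=o(k)$ for $e=(e^{it\omega})_{t\le k}$.*

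*Proof.* Part (i) follows from the Parseval and Bessel relations. For (ii), apply (i) to $g-g(0)$. We have $\int|\tilde v|^2\le4\pi k$, and summation by parts gives $|\tilde v(\omega)|\le2/|1-e^{i\omega}|$. Split the integral at $|\omega|=\epsilon$ and use the continuity of $g$. The statement for $e$ is the same argument after a shift in frequency. $\square$

**Lemma 7.3.** *Let $Y\sim\mathrm N(0,\Sigma)$ with $\Sigma\le\Lambda I$, let $N$ be symmetric, and put $U=Y^{\rm t}NY-\mathrm E\,Y^{\rm t}NY$. Then $\mathrm E\,U^2=2\operatorname{tr}\{(\Sigma N)^2\}$ and $\mathrm E\,U^4\le15(\mathrm E\,U^2)^2$. For $x>0$,*

$$\Pr\{|U|>x\}\le2\exp\big[-K^{-1}\min\{x^2/\|N\|_F^2,\ x/\|N\|\}\big].$$

The moment statements follow by diagonalisation. The tail bound is the Hanson–Wright inequality; see Rudelson & Vershynin (2013).

**Lemma 7.4.** *(i) (Gill & Levit, 1995.) Consider a smooth one-parameter model with Fisher information $J(x)$. Let $p$ be a continuously differentiable prior density on a compact interval, vanishing at the endpoints. Any estimator of a smooth function $\chi(x)$ has Bayes quadratic risk at least*

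$$\Big(\int\chi'p\,dx\Big)^2\Big/\Big(\int Jp\,dx+\int p'^2/p\,dx\Big).$$

*(ii) (Tsybakov, 2009, Chapter 2.) Suppose that two laws have Kullback–Leibler divergence at most $\frac12$, and that their parameter values differ by $2\epsilon$. Then any estimator has error at least $\epsilon$, with probability at least $\frac14$, under one of the two laws.*
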